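# Extremum seeking with distinct input delays: the fastest decay rate attainable by a constant gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider predictor-free gradient extremum seeking (ES) for $n$-dimensional static quadratic maps, with fast dithers and known constant channel delays $D_1,\dots,D_n$. We ask how fast the estimate can converge when the gain is an arbitrary constant matrix. Decoupling the channels gives at best the decay rate $1/\max_iD_i$, and we show that decoupling is optimal if and only if all delays are equal. If every delay is at least $d$ and the mean delay is at most $D>d$, then no gain in any dimension gives a rate above
$$\Lambda(d,D)=\frac{1+\cosh\xi}{D},\qquad \frac{\sinh\xi}{\xi}=\frac Dd .$$
This bound is sharp: for a known Hessian, suitable delays and gains approach it as $n\to\infty$. It tends to $2/d$ as $D\downarrow d$ and grows like $d^{-1}\ln(D/d)$. Thus, in high dimension, an arbitrarily small spread of the delays can almost double the best rate, and lengthening delays can multiply it by any factor. The results concern asymptotic rates and do not bound transients.

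## 1 Introduction

ES drives the input of a poorly known map to its optimum using output values only. Its modern stability theory goes back to Krstić and Wang [1]. Delays in the loop can be compensated by predictors [2,3], or left uncompensated at the price of a lower gain.

Yang and Fridman [4] followed the second route for quadratic maps with a different large delay in each input channel. They diagonalize the nominal Hessian and use a diagonal gain, so that the averaged system splits into scalar delay equations. Their conditions certify rates below $1/(\mathrm eD_{\rm M})$, where $D_{\rm M}$ is the longest delay. Later predictor-free results cover unknown time-varying delays [5] and non-quadratic maps [6], with one delay common to all channels. These sufficient conditions do not show what decoupling loses, or what limits the rate once the channels are coupled.

The closest results on decay rates concern one delay or one state. A single common delay is handled by the Lambert function [7,8]. For scalar plants, multiple-root placement has been developed for two delayed terms by Fueyo et al. [9], and for delayed PID control by Ma et al. [10]. There, the additional feedback terms act on the same scalar plant. In ES, each delay brings its own integrator, which must also be made fast. We know of no earlier sharp bound for this problem in arbitrary dimension.

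One might expect the slowest channel, or at best the fastest one, to set the pace. Both expectations are false. The contributions are as follows.

1. For any prescribed delays that are not all equal, a coupled gain is strictly faster than every decoupled one (Theorem 1). For two channels with delay ratio at most 5, an explicit gain attains the reciprocal of the mean delay (Proposition 1).
2. The rate never exceeds $\Lambda(d,D)$, which depends only on a lower bound $d$ for the delays and an upper bound $D$ for their mean (Theorem 2).
3. For every $D>d$, this bound is approached in high dimension by suitably chosen delays and gains (Theorem 3).

The upper bounds hold for every Hessian. The designs use the Hessian and tolerate a sufficiently small error in it.

Section 2 collects preliminaries. Section 3 treats prescribed delays, Section 4 gives the sharp limit, and Section 5 concludes. The longer proofs are in the Appendix.

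## 2 Notation and Preliminaries

**Notation.** Put $\Pi_\lambda=\{s\in\mathbf C:\operatorname{Re}s\ge-\lambda\}$ and $\ell_t(s)=e^{-st}/s$. A holomorphic function is called real if it is real on the real axis.

For $D_i>0$ and $A\in\mathbf R^{n\times n}$, consider
$$\dot x_i(t)=-\big(Ax(t-D_i)\big)_i,\qquad i=1,\dots,n. \tag{1}$$
With $E(s)=\operatorname{diag}\{e^{-sD_i}\}$, its characteristic function and decay rate are
$$\chi_A(s)=\det(sI+E(s)A),\qquad \delta(A)=-\max\{\operatorname{Re}s:\chi_A(s)=0\}.$$
The zeros of $\chi_A$ in any $\Pi_\lambda$ lie in a bounded set, locally uniformly in $A$ and the delays. Hence $\delta(A)$ is continuous in these data.

A *network* with $r$ channels, delays $t_i$ and real weights $w_{ij}$ is given by
$$x_i=\ell_{t_i}\sum_{j=0}^{i-1}w_{ij}x_j\quad(1\le i\le r),\qquad \phi\,x_0=\sum_{j=1}^rw_{r+1,j}x_j .$$
Here $x_0$ is the input and $\phi$ is the transfer function. We use two elementary facts.

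**N1.** Feeding back minus the output gives a system (1) with $\chi_A=s^r(1+\phi)$. Indeed, the feedback is a rank-one change of a triangular matrix.

**N2.** Let $g_ix_0$ be linear combinations of $x_0,\dots,x_r$. Append a chain of $m$ channels $\ell_D$, and inject these signals along the chain and at its output. This realizes every real combination of the functions $g_i\ell_D^j$, $0\le j\le m$, that vanishes at $s=+\infty$.

The following standard observation is proved in Appendix A1.

**Lemma 1.** Let $\chi(s)=s^n+\sum_jP_j(s)e^{-s\tau_j}$ be a finite sum with real polynomials $P_j$ of degree less than $n$ and $0\le\tau_j\le T$. If $\chi$ has no zeros in $\Pi_\lambda$, then $\chi'/\chi$ is bounded there and $\operatorname{Re}(\chi'/\chi)\ge-T/2$.

We also use three classical results.

**T1** ([14, Theorem 4.4.2]). If $\varphi$ is subharmonic on $\mathbf C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\varphi}(1+|s|^2)^{-2}\le\int|g|^2e^{-\varphi}$.

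**T2** (Paley–Wiener–Schwartz, [15, Theorem 7.3.1]). An entire function bounded by a polynomial in $|s|$ times $\max\{e^{-t_1\operatorname{Re}s},e^{-t_2\operatorname{Re}s}\}$ is the Laplace transform of a distribution supported in $[t_1,t_2]$.

**T3** (interpolation remainder). Interpolate $t\mapsto e^{-st}$ by its Lagrange polynomial at $k$ nodes in $[t_1,t_2]$. If $\operatorname{Re}s=-\alpha<0$, the error on $[t_1,t_2]$ is at most $e^{\alpha t_2}\big((t_2-t_1)|s|\big)^k/k!$.

## 3 ES with a Full Gain Matrix

### 3.1 Multi-variable static map

Consider
$$y(t)=Q(\theta(t-D^{\rm out})),\qquad Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^{\rm T}H(\theta-\theta^*),$$
where $H$ is positive or negative definite. We work in the coordinates on which the input delays $D_i^{\rm in}$ act. The total delays $D_i=D_i^{\rm in}+D^{\rm out}>0$ are constant and known, and $D_{\rm M}=\max_iD_i$.

The dithers are $S_i(t)=a_i\sin(2\pi it/\varepsilon)$ and $M_i(t)=(2/a_i)\sin(2\pi it/\varepsilon)$, with $a_i\ne0$. The algorithm is
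$$\theta=\hat\theta+S,\qquad u(t)=KM(t-D^{\rm out})y(t),\qquad \dot{\hat\theta}_i(t)=u_i(t-D_i^{\rm in})\quad(t\ge0), \tag{2}$$
with $\hat\theta$ constant for $t\le0$ and $K\in\mathbf R^{n\times n}$. When $K$ is diagonal and $\varepsilon$ divides every $D_i$, this is the algorithm of [4] without delay uncertainty.

Let $\tilde\theta=\hat\theta-\theta^*$. We say that (2) *has decay rate* $\delta>0$ if there is $C_0$ with the following property. For each $\sigma_0>0$ there are $C_1,\varepsilon^*>0$ such that
$$|\tilde\theta(t)|\le C_0e^{-\delta t}|\tilde\theta(0)|+C_1\varepsilon\qquad\big(t\ge0,\ |\tilde\theta(0)|\le\sigma_0,\ 0<\varepsilon\le\varepsilon^*\big). \tag{3}$$

The next lemma, proved in Appendix A2, reduces the question to (1).

**Lemma 2.** Put $A=-KH$ and let $\delta>0$. Algorithm (2) has decay rate $\delta$ if $\delta<\delta(A)$, and does not if $\delta>\delta(A)$.

For known $H$, every $A$ is obtained from $K=-AH^{-1}$. By continuity, a strict inequality $\delta(A)>\alpha$ survives a small error in $H$. A design is *decoupled* if $A$ is diagonal.

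**Theorem 1.** Fix $D_1,\dots,D_n>0$.

**(i)** The maximum of $\delta(A)$ over diagonal matrices is $1/D_{\rm M}$. If all delays are equal, this is also the maximum over all real matrices.

**(ii)** If the delays are not all equal, some real $A$ has $\delta(A)>1/D_{\rm M}$.

**Proof.** See Appendix A3. ∎

**Remark 1.** Part (i) is classical, cf. [7,8]. Part (ii) shows that a single faster channel can accelerate any number of slowest ones.

### 3.2 Two-variable static map

**Proposition 1.** Let $n=2$ and $D_1<D_2\le5D_1$. Put $\bar D=(D_1+D_2)/2$ and $\Delta=(D_2-D_1)/(D_2+D_1)$. Then
$$A=\frac1{\mathrm e\bar D(1-\Delta^2)}\begin{bmatrix}e^{\Delta}&\Delta^2\\ \Delta^2&e^{-\Delta}\end{bmatrix} \tag{4}$$
satisfies $\delta(A)=1/\bar D$.

**Proof.** See Appendix A4. ∎

### 3.3 Example

Example 3.3 of [4] has total delays $1.5$ and $2.5$, so $\bar D=2$ and $\Delta=1/4$. For a known Hessian and no delay uncertainty, the limiting rates are as follows.

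| Design | Supremum of the guaranteed rates |
|---|---|
| Gain condition of [4] | $1/(2.5\mathrm e)\approx0.147$ |
| Best decoupled gain | $0.4$ |
| Coupled gain (4) | $0.5$ |

The conditions of [4] also supply an explicit $\varepsilon^*$, which is not computed here.

## 4 The Sharp Limit on the Decay Rate

### 4.1 Upper bound

For $D>d>0$, let $\xi>0$ solve $\sinh\xi/\xi=D/d$, and define
$$\Lambda(d,D)=\frac{1+\cosh\xi}D=\frac\xi d\coth\frac\xi2 . \tag{5}$$
This function is continuous and strictly increasing in $D$. It tends to $2/d$ as $D\downarrow d$, and $\Lambda(d,D)\sim d^{-1}\ln(D/d)$ as $D\to\infty$.

**Theorem 2.** Let $D>d>0$. If $D_i\ge d$ for all $i$ and $\frac1n\sum_iD_i\le D$, then $\delta(A)\le\Lambda(d,D)$ for every real $A$.

**Proof.** See Appendix A5. ∎

**Remark 2.** The proof is a one-point Nevanlinna–Pick argument, a method familiar from gain-margin problems [12]. It applies to every quasi-polynomial of Lemma 1 with $\tau_j\in[d,nD]$. In particular, the bound remains valid if channel $i$ may use any finite number of feedback terms with delays in $[d,D_i]$.

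### 4.2 Sharpness

Call a real function $U$ *$(\lambda,D')$-admissible* if it is holomorphic and zero-free on $\Pi_\lambda$, satisfies $U(s)/s\to1$ as $|s|\to\infty$ in $\Pi_\lambda$, and obeys
$$\operatorname{Re}(U'/U)\ge-D'/2\quad\text{on }\Pi_\lambda .$$
By Lemma 1, $\chi_A^{1/n}$ has these properties when $\delta(A)>\lambda$ and the mean delay is $D'$. We construct an admissible $U$, and then a gain for which $\chi_A$ is close to $U^n$.

Let $\mathcal P[d,d_1]$ be the set of real polynomials without constant term in finitely many of the functions $\ell_t$, $t\in[d,d_1]$. The next two lemmas are proved in Appendices A6 and A7.

**Lemma 3.** Let $D>d$. Suppose that either (i) $0<\alpha<\Lambda(d,D)$ and $d_1=2d$, or (ii) $0<\alpha<2/d$ and $d_1=D$. Then there are $\lambda>\alpha$, $D'\in(0,D)$ and $\phi_0\in\mathcal P[d,d_1]$ such that $s(1+\phi_0)$ is $(\lambda,D')$-admissible.

**Lemma 4.** Let $\lambda>\alpha>0$, $D>d$ and $0<D'<D$. Suppose that $\phi_0\in\mathcal P[d,d_1]$ and that $s(1+\phi_0)$ is $(\lambda,D')$-admissible. Given $\nu_0>0$, for all sufficiently large $n$ there are $n$ delays in $[d,\max\{D,d_1\}]$ and a real $A$ with $\delta(A)>\alpha$. All but at most $\nu_0n$ of these delays equal $D$.

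**Theorem 3.** Let $D>d>0$.

**(i)** If $0<\alpha<\Lambda(d,D)$, then for all sufficiently large $n$ there are delays $D_i\in[d,\max\{D,2d\}]$ with mean at most $D$, and a real $A$, such that $\delta(A)>\alpha$.

**(ii)** If $0<\alpha<2/d$, the delays can be chosen in $[d,D]$, however small $D-d$ is.

**Proof.** For (i), choose $D^\circ\in(d,D)$ with $\alpha<\Lambda(d,D^\circ)$. Apply Lemmas 3(i) and 4 with $D^\circ$ in place of $D$ and $\nu_0=(D-D^\circ)/(2d)$. The mean delay is at most $D^\circ+2d\nu_0=D$. Part (ii) follows from Lemmas 3(ii) and 4. ∎

**Corollary 1.** Consider (2) over all dimensions, all gains, and all delays $D_i\ge d$ with mean at most $D$. The supremum of its decay rates is $1/d$ if $D=d$, and $\Lambda(d,D)$ if $D>d$. For $D\ge2d$, the supremum is unchanged if every delay must lie in $[d,D]$.

**Remark 3.** Theorem 3 is an existence result in which the delays are chosen together with the gain. It gives no useful bounds on $n$, $\|K\|$, the overshoot $C_0$, the period $\varepsilon^*$ or the tolerable Hessian error.

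### 4.3 Example

Formula (5) gives the following rounded values.

| $D/d$ | $1$ | $\downarrow1$ | $2$ | $10$ | $100$ |
|---|---|---|---|---|---|
| $d\times$ supremum of the rates | $1$ | $2$ | $2.73$ | $4.60$ | $7.29$ |

If all delays equal $1$, no gain gives a rate above $1$. For large $n$, lengthening them to suitable values in $[1,10]$ permits the rate $4.5$. No choice in that interval permits $4.7$.

## 5 Conclusion

For predictor-free ES with fast dithers and a constant gain, decoupling is optimal exactly when the delays coincide. Over all dimensions and all delays with a given lower bound and mean bound, the supremum of the rates has the closed form (5). The exact optimum for a prescribed list of unequal delays remains open, as does the best rate under a bound on the overshoot.

## Appendix

### A1: Proof of Lemma 1

On $\Pi_\lambda$ we have $|\chi(s)|\ge c(1+|s|)^n$ for some $c>0$, so $\chi'/\chi$ is bounded. The function
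$$\Theta(p)=e^{-pT}\chi(-p-\lambda)/\chi(p-\lambda)$$
is bounded and holomorphic for $\operatorname{Re}p\ge0$, and has modulus one on the imaginary axis. Hence $|\Theta|\le1$.

On the axis, the derivative of $\ln|\Theta|$ with respect to $\operatorname{Re}p$ equals $-T-2\operatorname{Re}(\chi'/\chi)(p-\lambda)$, and it must be nonpositive. The minimum principle for bounded harmonic functions extends the inequality to $\Pi_\lambda$. ∎

### A2: Proof of Lemma 2

As in [4], we combine a near-identity change of variables with variation of constants. The error satisfies
$$\dot{\tilde\theta}_i(t)=f_i\big((t-D_i)/\varepsilon,\tilde\theta(t-D_i)\big),\qquad f(\tau,x)=KM(\varepsilon\tau)Q(\theta^*+x+S(\varepsilon\tau)).$$
The function $f$ is independent of $\varepsilon$, 1-periodic in $\tau$ and polynomial in $x$. The dithers are odd and $MS^{\rm T}$ has mean $I$. Therefore $f=-Ax+\partial_\tau g$, where $g$ is also periodic in $\tau$ and polynomial in $x$.

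Put $\tilde g_i(t)=\varepsilon g_i((t-D_i)/\varepsilon,\tilde\theta(t-D_i))$. Then $\tilde\theta-\tilde g$ satisfies (1) with the additive disturbance
$$w_i(t)=-\big(A\tilde g(t-D_i)\big)_i-\varepsilon\nabla_xg_i\cdot\dot{\tilde\theta}(t-D_i).$$
While $\tilde\theta$ stays in a fixed ball, $\dot{\tilde\theta}$ is bounded, so $\tilde g$ and $w$ are $O(\varepsilon)$.

Let $0<\delta<\delta(A)$. The exponential estimate and variation of constants for (1), see [16], give (3) as long as $|\tilde\theta|\le C_0\sigma_0+1$. Here $C_0\geq1$ depends only on (1) and $\delta$. If $C_1\varepsilon^*<1$, that level is never reached, so (3) holds for all $t\ge0$.

Conversely, suppose that (3) holds. As $\varepsilon\to0$, $\tilde\theta$ converges on compact intervals to the solution $x$ of (1) with constant history $x_0=\tilde\theta(0)$. Thus all such solutions are $O(e^{-\delta t})$. In particular, $A$ is invertible. The Laplace transform of $x$ satisfies
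$$s\hat x(s)=x_0-(sI+E(s)A)^{-1}Ax_0 .$$
Since $x_0$ is arbitrary, $(sI+EA)^{-1}$ is holomorphic for $\operatorname{Re}s>-\delta$. Hence $\delta(A)\ge\delta$. ∎

### A3: Proof of Theorem 1

**(i)** If all delays equal $D$, then $\chi_A=e^{-snD}\det(se^{sD}I+A)$. The derivative of $se^{sD}$ vanishes at $-1/D$. If $\delta(A)>1/D$, it follows that $(\chi_A'/\chi_A)(-1/D)=-nD$, contrary to Lemma 1.

For $n=1$, $A=1/(\mathrm eD)$ and $p=1+sD$, we have
$$D\chi_A=p\Big(1-\int_0^1e^{-pt}dt\Big).$$
Its only zero with $\operatorname{Re}p\ge0$ is the double zero $p=0$. So the rate $1/D$ is attained. Applying these facts to each channel proves (i).

**(ii)** Take the $m$ channels with delay $D_{\rm M}$ and one channel with delay $d<D_{\rm M}$. Decouple the others, giving them the rates $1/D_i>1/D_{\rm M}$. Put
$$z=se^{sD_{\rm M}}+\frac1{\mathrm eD_{\rm M}},\qquad z_1=se^{sd}+\frac1{\mathrm ed},\qquad s_0=-\frac1{D_{\rm M}}.$$
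By N1 and N2, for any real $b_j,c_j$ the function
$$f=z_1z^m+\sum_{j=0}^{m-1}\big[b_j+c_j(z_1-z_1(s_0))\big]z^j$$
equals $e^{s(d+mD_{\rm M})}\chi_A$ for some real $A$ on these $m+1$ channels.

Since $z$ has a double zero at $s_0$ and $z_1'(s_0)\ne0$, the $2m$ perturbing functions vanish at $s_0$ to the exact orders $0,\dots,2m-1$. Their Wronskian is therefore nonzero near $s_0$. For real $s_1$ near $s_0$, we can thus choose $b_j,c_j$ so that $f$ vanishes to order at least $2m$ at $s_1$. These coefficients tend to zero as $s_1\to s_0$.

Fix $\lambda$ slightly above $1/D_{\rm M}$. The only zero of $z_1z^m$ in $\Pi_\lambda$ is $s_0$, of order $2m$. By Rouché's theorem, $s_1$ is the only zero of $f$ in $\Pi_\lambda$ when $s_1$ is close to $s_0$. Take $s_1<s_0$. ∎

### A4: Proof of Proposition 1

Rescale time so that $\bar D=1$, and put $p=s+1$ and $\zeta=(1-p)e^p$. Direct calculation gives
$$g:=(1-\Delta^2)e^{2p}\chi_A=(1-\Delta^2)\zeta^2-2\zeta\cosh(p\Delta)+1+\Delta^2,$$
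$$g=\tfrac23\Delta^2p^3+\big(\tfrac14+O(\Delta^2)\big)p^4+O(p^5).$$
For $\Delta>0$, the zero $p=0$ is exactly triple. For $\Delta=0$ it is quadruple, and by A3 there are no other zeros with $\operatorname{Re}p\ge0$. For small $\Delta>0$, the fourth zero is $-\frac83\Delta^2+O(\Delta^4)<0$.

Our hypothesis gives $\Delta^2\le4/9$. By continuity, it suffices to exclude zeros $p=\mathrm i\omega\ne0$ for all $0<\Delta^2\le1/2$. At such a zero,
$$(1-\Delta^2)\zeta+(1+\Delta^2)/\zeta=2\cos(\omega\Delta).$$
Taking imaginary parts leaves two cases.

If $\zeta$ is real, then $\tan\omega=\omega$, so $|\zeta|>|\omega|>4$. The left side then has modulus greater than 2, which is impossible.

Otherwise $|\zeta|^2=1+\omega^2=(1+\Delta^2)/(1-\Delta^2)$. Then $0<\omega^2\Delta^2\le1$, and the real part gives
$$\cos(\omega\Delta)=(1-\Delta^2)(\cos\omega+\omega\sin\omega)\ge(1-\Delta^2)\Big(1+\frac{\omega^2}2-\frac{\omega^4}8\Big)=1-\frac{\omega^2\Delta^2}4 .$$
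This is false for $0<|\omega\Delta|\le1$. ∎

### A5: Proof of Theorem 2

For $\lambda>2/D$, put
$$\beta=\sqrt{\lambda^2-2\lambda/D},\qquad F_0(p)=\frac D2+\frac1{p-\lambda}.$$
Then
$$F_0(\beta)+F_0(-\beta)=0,\qquad \operatorname{Re}F_0(-p)\ge\frac D2-\frac1\lambda>0\quad(\operatorname{Re}p\ge0). \tag{6}$$
Write $\lambda D=1+\cosh\xi'$ with $\xi'>0$. Then $\beta D=\sinh\xi'$ and $(\lambda-\beta)/(\lambda+\beta)=e^{-\xi'}$. Consequently,
$$\frac{\lambda-\beta}{\lambda+\beta}\le e^{-\beta d}\iff\frac{\sinh\xi'}{\xi'}\le\frac Dd\iff\lambda\le\Lambda(d,D), \tag{7}$$
and likewise with strict inequalities.

Since $2/D<\Lambda(d,D)$, it suffices to consider $2/D<\lambda<\delta(A)$. By Lemma 1,
$$F(p)=\frac D2+\frac1n\frac{\chi_A'}{\chi_A}(p-\lambda)$$
is bounded and holomorphic for $\operatorname{Re}p\ge0$, with $\operatorname{Re}F\ge0$. By (6),
$$\sigma(p)=\frac{p-\lambda}{p+\lambda}\cdot\frac{F_0(p)-F(p)}{F_0(-p)+F(p)}$$
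is bounded and holomorphic there too. On the imaginary axis, $F_0(-p)=\overline{F_0(p)}$ and both $F_0$ and $F$ have nonnegative real part. Hence $|\sigma|\le1$ on the axis.

Now $\chi_A/s^n-1$ is a polynomial without constant term in the $\ell_{D_i}$. Therefore $F-F_0=O(e^{-d\operatorname{Re}p})$ uniformly as $\operatorname{Re}p\to\infty$. So $e^{pd}\sigma(p)$ is bounded, and the maximum principle gives $|e^{pd}\sigma(p)|\le1$.

By (6), $\sigma(\beta)=(\lambda-\beta)/(\lambda+\beta)$. Thus (7) yields $\lambda\le\Lambda(d,D)$. Let $\lambda\uparrow\delta(A)$. ∎

### A6: Proof of Lemma 3

Cauchy's estimate for the derivative gives the following perturbation property.

**P.** Let $U$ be $(\lambda,D')$-admissible, $\lambda'<\lambda$ and $D''>D'$. Let $V$ be real and holomorphic on $\Pi_\lambda$, with $V/s\to1$ at infinity. If $\sup_{\Pi_\lambda}|V/U-1|$ is small enough, then $V$ is $(\lambda',D'')$-admissible.

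**(i)** Choose $D_0\in(d,D)$ and $\lambda$ with $\max\{\alpha,2/D_0\}<\lambda<\Lambda(d,D_0)$. Define $\beta$ and $F_0$ as in A5, with $D_0$ in place of $D$. By the strict form of (7), there are $c\in(0,1)$ and $\mu>0$ such that
$$\sigma(p)=\frac{c\,e^{-pd}}{1+p/\mu}\qquad\text{satisfies}\qquad\sigma(\beta)=\frac{\lambda-\beta}{\lambda+\beta}.$$
Reverse the construction of A5 by setting
$$F(p)=\frac{(p-\lambda)F_0(p)-(p+\lambda)F_0(-p)\sigma(p)}{p-\lambda+(p+\lambda)\sigma(p)}.$$
By Rouché's theorem, the denominator has exactly one zero with $\operatorname{Re}p\ge0$. That zero is $\beta$, and by (6) the numerator vanishes there. So $F$ is bounded and holomorphic in the closed right half-plane.

On the imaginary axis, $B=(p+\lambda)\sigma/(p-\lambda)$ has modulus less than one, and
$$\operatorname{Re}F=\operatorname{Re}F_0\cdot\operatorname{Re}\frac{1-B}{1+B}>0.$$
Hence $\operatorname{Re}F\ge0$ in the half-plane. Moreover, $F-F_0=O(e^{-d\operatorname{Re}p}/|p|)$ at infinity.

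Define $U_0$ by $(U_0'/U_0)(s)=F(s+\lambda)-D_0/2$, normalized by $U_0(s)/s\to1$ as $s\to+\infty$. Integration along horizontal rays gives $U_0/s=1+O(e^{-d\operatorname{Re}s}/|s|)$ at infinity in $\Pi_\lambda$. Thus $U_0$ is $(\lambda,D_0)$-admissible, and
$$U_0/s=1+U_0(0)\ell_d+e^{-sd}V,$$
where $V$ is real, holomorphic on $\Pi_\lambda$, and vanishes at infinity.

Polynomials are dense in the disc algebra, so $V$ is a uniform limit on $\Pi_\lambda$ of real combinations of $(s+\lambda+1)^{-k}$, $k\ge1$. These are Laplace transforms of functions in $L^1([0,\infty),e^{\lambda t}dt)$, where step functions are dense. Hence $e^{-sd}V$ is a uniform limit of real combinations of the functions
$$e^{-skd}(\ell_a-\ell_b),\qquad k=0,1,\dots,\quad a,b\in[d,2d].$$
Each of these is the uniform limit, as $h\downarrow0$, of
$$\Big(\frac{\ell_d-\ell_{d+h}}h\Big)^k(\ell_a-\ell_b)\in\mathcal P[d,2d].$$
Indeed, the first factor converges boundedly and locally uniformly, and the second vanishes at infinity.

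We obtain $\phi_0\in\mathcal P[d,2d]$ for which $1+\phi_0-U_0/s$ is holomorphic and arbitrarily small on $\Pi_\lambda$. Since $|U_0/s|$ is bounded below, property P completes the proof.

**(ii)** We start from the triple-root proportional-derivative design, cf. [10]:
$$U_0(s)=s+e^{-2}(s+4/d)e^{-sd}=\frac4de^{-w}(w\cosh w-\sinh w),\qquad w=1+\frac{sd}2 .$$
At a zero $w\ne0$, the function $f(t)=\sinh wt$ satisfies $f''=w^2f$, $f(0)=0$ and $f'(1)=f(1)$. Hence
$$w^2\int_0^1|f|^2=|f(1)|^2-\int_0^1|f'|^2\le0 .$$
So all zeros of $U_0$ lie on $\operatorname{Re}s=-2/d$.

Fix $\lambda\in(\alpha,2/d)$ and replace the derivative by a delayed difference, as in [11]:
$$U_h(s)=s+e^{-2}\Big(\frac{1-e^{-sh}}h+\frac4d\Big)e^{-sd}.$$
On $\Pi_\lambda$ we have $|U_h-s|\le e^{-2+\lambda(d+h)}(|s|+4/d)$, and the exponential factor stays below a constant less than one for small $h$. The zeros of $U_h$ in $\Pi_\lambda$ are thus confined to a fixed compact set, on which $U_h\to U_0$ uniformly. So there are none for small $h$.

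By Lemma 1, $U_h$ is $(\lambda,d+h)$-admissible. Take $h<D-d$ and $\phi_0=U_h/s-1$. ∎

### A7: Proof of Lemma 4

The proof has five parts. Part A modifies $\phi_0$ and defines the target $U$. Part B approximates $U^n$ by an entire function of controlled growth. Part C defines a space $\mathcal L$ of realizable functions, and Part D proves an approximation property of $\mathcal L$. Part E combines them.

Write $\ell=\ell_D$, $z=1/\ell=se^{sD}$, $d_2=\max\{D,d_1\}$ and $\Gamma=\{\operatorname{Re}s=-\alpha\}$.

*Part A: the target.* Realize $\phi_0$ by a network with $r$ channels, using a separate series connection for each monomial. Add the same small positive number to all weights $w_{i+1,i}$, $0\le i\le r$. The new transfer function $\phi$ satisfies
$$(s^r\phi)(0)=\prod_{i=0}^rw_{i+1,i}\ne0 . \tag{8}$$

Put $U_0=s(1+\phi_0)$ and fix a small disc about $0$ on which $z$ is injective. As the perturbation vanishes, $\phi\to\phi_0$ uniformly on the rest of $\Pi_\lambda$, and $s^r(1+\phi)\to s^{r-1}U_0$ on the disc. Hence $s^r(1+\phi)$ has exactly $r-1$ zeros $s_j$ in the disc, and they tend to $0$. Define
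$$q(w)=\prod_{j=1}^{r-1}\big(1-z(s_j)w\big),\qquad G=\frac{1+\phi}{q(\ell)},\qquad U=sG=\frac{s^r(1+\phi)e^{(r-1)sD}}{\prod_j(z-z(s_j))}.$$
The polynomial $q$ is real, and $U$ is holomorphic in the disc. Outside the disc $U/U_0\to1$ uniformly, and the maximum principle gives the same inside.

By P, we may fix the perturbation so that $U$ is $(\lambda,D')$-admissible, after slightly decreasing $\lambda>\alpha$ and increasing $D'<D$. On $\Gamma$, $|G|$ is bounded above and below by positive constants.

From now on, $C$ and $c$ denote positive constants that depend only on the data fixed so far. In particular, they are independent of $n$ and of the parameters $\nu,\eta$ below. Any further dependence is shown by a subscript.

*Part B: an entire approximation.* This step is a half-plane analogue of weighted polynomial approximation [13]. Put $\gamma=(D-D')/3$. We claim that there is a real entire function $f$ with
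$$|f/U^n-1|\le Ce^{-cn}(1+|s|)^3e^{-\gamma n(\operatorname{Re}s+\alpha)}\qquad(\operatorname{Re}s\ge-\alpha), \tag{9}$$
$$|f|\le C_n(1+|s|)^{n+3}e^{n(D'+\gamma)|\operatorname{Re}s|}\qquad(\operatorname{Re}s\le-\alpha). \tag{10}$$

With $p=s+\lambda$, let
$$W(s)=\begin{cases}\ln|U(s)|,&\operatorname{Re}p\ge0,\\ \ln|U(-2\lambda-\bar s)|-D'\operatorname{Re}p,&\operatorname{Re}p\le0.\end{cases}$$
The function $W+\frac{D'}2\operatorname{Re}p$ is continuous, even in $\operatorname{Re}p$, and harmonic off the line $\operatorname{Re}p=0$. By admissibility, its right normal derivative on that line is nonnegative. Hence $W$ is subharmonic.

Put $a=(\lambda-\alpha)/3$. Let $\vartheta$ be a smooth real function of $\operatorname{Re}p$, equal to $0$ for $\operatorname{Re}p\le0$ and to $1$ for $\operatorname{Re}p\ge a$. Apply T1 with
$$g=e^{\gamma np}U^n\bar\partial\vartheta,\qquad \varphi=2nW+\ln(1+|s|^2).$$
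This gives $v$ with
$$\int|v|^2e^{-2nW}(1+|s|^2)^{-3}\le Ce^{2\gamma na}.$$
Averaging $v(s)$ with $\overline{v(\bar s)}$ preserves the equation and the bound. Then $f=\vartheta U^n-e^{-\gamma np}v$ is real and entire.

For $\operatorname{Re}p>a$, the function $v/U^n$ is holomorphic. The mean value inequality gives $|v/U^n|\le Ce^{\gamma na}(1+|s|)^3$ for $\operatorname{Re}p\ge3a$, which proves (9). The same inequality for $f$ on unit discs proves (10).

*Part C: realizable functions.* For a small fixed $\nu>0$ and large $n$, set
$$m=\lfloor\nu n\rfloor,\quad J=(r+1)m,\quad n_0=n-J,\quad t_0=(n-2J)D,\quad L=2Jd_2 .$$
Take $\nu$ so small that $J\le\nu_0n$ and $Jd_2\le\gamma n/4$. Then
$$J\le n/12,\qquad md\le\gamma n,\qquad t_0-L\ge n(D'+2\gamma),\qquad L\le C\nu n .$$
Let $h=(D-d)/n$, $b=\ell_{D-h}$, $\psi=1+b^m$, and
$$\mathcal L=\operatorname{span}_{\mathbf R}\{b^i\ell^j,\ \psi\phi^i\ell^j:\ 0\le i\le m,\ 0\le j\le n_0\}.$$
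Let $\mathcal L_0$ be the subspace of functions that vanish at $+\infty$.

Build a chain of $m$ channels $b$. Follow it by $m$ copies of the network $\phi$ in series, the first driven by $\psi x_0$. Then append $n_0$ channels $\ell$ as in N2. This uses $m+rm+n_0=n$ channels, whose delays are as stated in the lemma. By N1,
$$\Phi\in1+\mathcal L_0\quad\Longrightarrow\quad s^n\Phi=\chi_A\ \text{ for some real }A. \tag{11}$$

Let $P$ be the part of total degree less than $m$ of the Taylor series of $(1+w_1)^nq(w_2)^{-n}$, evaluated at $(w_1,w_2)=(\phi,\ell)$. Then $\psi P\in1+\mathcal L_0$. Its pole at $0$ has order at most $J$, and its delays are at most $Jd_2$. Moreover,
$$|G^n-\psi P|\le e^{Cn}|\ell_d|^m\qquad(s\in\Pi_\alpha,\ |s|\ge\alpha). \tag{12}$$
To see this, note that $|\phi|,|\ell|,|b|\le C|\ell_d|$ on that set. For $|s|$ above a fixed constant, (12) follows from Cauchy's estimates on a fixed bidisc. On the remaining compact set, $G^n$ and $\psi P$ are bounded by $e^{Cn}$, while $|\ell_d|$ is bounded below.

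*Part D: approximation of monomials.* Put
$$R_k(t)=\inf_{Z\in\mathcal L_0}\ \sup_{s\in\Gamma}\big|e^{-st}/s^k-Z(s)\big|,\qquad m_0=\Big\lfloor\frac{md}{2D}\Big\rfloor .$$
We claim that, for $n-2J\le k\le n_0$,
$$R_k(t)\le\begin{cases}e^{Cn}/m_0!,&md/2\le t\le t_0,\\[2pt] e^{Cn}/m_0!+e^{Cn}\nu^{n/2},&t_0\le t\le t_0+L.\end{cases} \tag{13}$$

Let $m_0\le k\le n_0$. The functions $b^i\ell^{k-i}=e^{-s(kD-ih)}/s^k$, $0\le i<m_0$, belong to $\mathcal L_0$. Their delays lie in $[(k-1)D,kD]$. Since $|s|\ge\alpha$ on $\Gamma$, T3 gives
$$R_k(t)\le\epsilon_n:=e^{Cn}/m_0!\qquad\text{for }t\in[(k-1)D,kD].$$
For smaller $t$, use the identity
$$\frac{e^{-st}}{s^k}=\frac{e^{-s(k-1)D}}{s^k}+\int_t^{(k-1)D}\frac{e^{-s\tau}}{s^{k-1}}\,d\tau .$$
It gives $R_k(t)\le\epsilon_n+\int_t^{(k-1)D}R_{k-1}(\tau)\,d\tau$. Induction on $k$ yields
$$R_k(t)\le\epsilon_ne^{kD-t}\qquad(m_0D\le t\le kD).$$
This proves the first case of (13).

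For $t\in[t_0,t_0+L]$, interpolate at $n_1=\lceil n/2\rceil\le k$ equispaced nodes spanning $[t_0-L,t_0]$. The first case applies at each node. The absolute values of the Lagrange coefficients sum to at most
$$\frac{(4(n_1-1))^{n_1-1}}{(n_1-1)!}\le(4\mathrm e)^{n_1}.$$
By T3, the interpolation error for $e^{-st}/s^k$ is at most $e^{Cn}(2L)^{n_1}/n_1!\le e^{Cn}\nu^{n/2}$. This proves the second case.

*Part E: assembly.* For $0<\eta\le\min\{1,\nu d/16\}$, define the low-pass function
$$\kappa(s)=\sum_{j=n}^{2n}\binom{2n}jw^j(1-w)^{2n-j},\qquad w=\Big(\frac{\sinh\eta(s+\alpha)}{\eta(s+\alpha)}\Big)^2 .$$
It is real and entire, with $|\kappa|\le e^{Cn}e^{4n\eta|\operatorname{Re}s|}$. At $s=-\alpha+\mathrm i\omega$ we have $0\le w\le1$, $\kappa\le(4w)^n$ and $1-\kappa\le(4(1-w))^n$. Hence, on $\Gamma$,
$$0\le\kappa\le\min\Big\{1,\Big(\frac2{\eta|\omega|}\Big)^{2n}\Big\},\qquad 1-\kappa\le\min\{1,(2\eta|s|)^{2n}\}\le(2\eta|s|)^m . \tag{14}$$

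Consider the real entire function $X=\kappa\,(f-s^n\psi P)$. By (9), (10), (12) and T2, it is the Laplace transform of a distribution $\rho$ supported in
$$[md-4n\eta,\ n(D'+\gamma)+4n\eta]\subset[md/2,\ t_0].$$
On $\Gamma$ we have $|X|\le\kappa e^{Cn}(1+|s|)^{n+3}$. By (14) and Fourier inversion, $\rho$ is a real continuous function with
$$X(s)=\int\rho(t)e^{-st}dt,\qquad\int|\rho|\le e^{C_\eta n}. \tag{15}$$

To apply (13), we first lower the order of the pole of $X/s^n$ to $n_0$. By (8),
$$s^n\psi\phi^m\ell^{n_0}=\big(s^m+e^{-sm(D-h)}\big)(s^r\phi)^me^{-sn_0D}$$
has modulus at least $e^{-Cn}$ on a small disc about $0$ that is independent of $n,\nu,\eta$. On that disc $|X|\le e^{Cn}$, as follows from (9) and the definition of $P$ by estimating on the boundary circle. Note that this constant does not depend on $\eta$.

Expand $X/(s^n\psi\phi^m\ell^{n_0})=\sum_j\pi_jz^j$ in the local coordinate $z$. The coefficients are real, and Cauchy's estimates give $|\pi_j|\le e^{Cn}$ for $j<J$. Put
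$$Y=\psi\phi^m\sum_{j<J}\pi_j\ell^{n_0-j}\in\mathcal L_0 .$$
Then $X/s^n-Y$ has a pole of order at most $n_0$ at $0$. Furthermore, $Y$ is a real combination of monomials $e^{-st}/s^k$ with $n-2J\le k\le n$ and $t_0\le t\le t_0+L$. The absolute values of its coefficients sum to at most $e^{Cn}$.

To every monomial with $k>n_0$, in $Y$ and in the representation of $X/s^n$ given by (15), apply Taylor's formula:
$$\frac{e^{-st}}{s^k}=e^{-st_0}\sum_{j=0}^{k-n_0-1}\frac{(t_0-t)^j}{j!\,s^{k-j}}+\int_t^{t_0}\frac{(\tau-t)^{k-n_0-1}}{(k-n_0-1)!}\,\frac{e^{-s\tau}}{s^{n_0}}\,d\tau .$$
In $X/s^n-Y$, the finite sums add up to $e^{-st_0}$ times a combination of powers $s^{-k}$ with $k>n_0$. This combination vanishes, because the pole has order at most $n_0$. The integrals multiply the total absolute weight by at most $e^{|t-t_0|}\le e^{Cn}$.

Thus $X/s^n-Y$ is a real superposition of monomials with $n-2J\le k\le n_0$. Those coming from $X$ have $t\in[md/2,t_0]$ and total weight at most $e^{C_\eta n}$. Those coming from $Y$ have $t\in[t_0,t_0+L]$ and total weight at most $e^{Cn}$. By (13), some $Z\in\mathcal L_0$ satisfies
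$$\sup_\Gamma|X/s^n-Y-Z|\le e^{Cn}\nu^{n/2}+e^{C_\eta n}/m_0! . \tag{16}$$

Set $\Phi=\psi P+Y+Z\in1+\mathcal L_0$. By the definition of $X$,
$$\Phi-G^n=(1-\kappa)(\psi P-G^n)+\kappa\,(f/s^n-G^n)-(X/s^n-Y-Z).$$
Using (9), (12), (14), (16) and $|G|\ge c$ on $\Gamma$, we obtain
$$\sup_\Gamma\Big|\frac{s^n\Phi}{U^n}-1\Big|\le e^{Cn}(2\eta)^m+C\eta^{-3}e^{-cn}+e^{Cn}\nu^{n/2}+\frac{e^{C_\eta n}}{m_0!}.$$
First fix $\nu$ so that the third term tends to zero as $n\to\infty$. Then fix $\eta$ so that the first term does. The second term tends to zero, and so does the fourth, because $m_0$ grows linearly in $n$. Hence the supremum is less than one for all large $n$.

The function $s^n\Phi/U^n-1$ is holomorphic on $\Pi_\alpha$ and vanishes at infinity. By the maximum principle, its modulus is less than one throughout $\Pi_\alpha$. Therefore $s^n\Phi$ has no zeros there, and (11) gives a real $A$ with $\delta(A)>\alpha$. ∎
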